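\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pro}{\mathbf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf A Constant Number of Random Edges per Node\\ Preserves the Low Spectrum of High-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun and Zanetti showed that sampling edges according to the degrees of their endpoints preserves the structure of a graph with $k$ clusters. Their analysis uses $\Theta(\log n/\lambda_{k+1})$ samples per node and loses a factor of $k$.

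We show that a constant number of samples per node suffices on average, provided the minimum degree $\delta$ (suitably defined for weighted graphs) is at least a large power of $\log n$. For any large constant $s$, a sample of $O(sn)$ edges, together with $o(n)$ expected repair edges, preserves every eigenvalue of the normalised Laplacian below an absolute constant. The error is a factor $1\pm O(1/s)$ and an additive term $\operatorname{polylog}(n)/\delta$.

For regular graphs satisfying the same degree condition we find the exact law. If every node picks $s\ge2$ random neighbours then, after the repair, each such eigenvalue $\lambda$ becomes $(1+o(1))F_s(\lambda)$, up to an additive term of the same form. The function $F_s$ does not depend on the graph, and $F_s(\lambda)=(1-1/s)\lambda+O(\lambda^{3/2})$. Thus two edges per node halve all small eigenvalues above the additive term, however many there are.

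\medskip
\textbf{Keywords:} graph clustering, graph sparsification, random $k$-out subgraphs
\end{abstract}

\section{Introduction}

The cheapest way to thin out a dense network is to let every node keep a few random edges. This needs almost no coordination, so it is a natural first step in clustering a graph that is spread over many sites. Sun and Zanetti~\cite{SZ} proved that such a step preserves the clusters when every node keeps about $\log n/\lambda_{k+1}$ edges. In their experiments on dense similarity graphs, a number below $2$ could always take the place of $1/\lambda_{k+1}$.

This raises the question of how few edges a node of a dense graph has to keep. With a constant number, the sample is no longer close to the graph in spectral norm, so the usual analysis says nothing. We show that the bottom of the spectrum survives nevertheless, and for regular graphs we determine how it changes.

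\subsection{Structure of Clusters}

Let $G=(V,E,w)$ be a weighted graph on $n$ nodes, without loops or isolated nodes. Write $d_u$ for its degrees, $\mathbf D$ for its degree matrix and $\mathbf L_G$ for its Laplacian. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\mathbf D^{-1/2}\mathbf L_G\mathbf D^{-1/2}$.

The conductance of a set $S$ is $\phi_G(S)=w(S,V\setminus S)/\vol(S)$, where $\vol(S)=\sum_{u\in S}d_u$. Let $S_1,\dots,S_k$ be a partition minimising $\max_i\phi_G(S_i)$, and let $\rho(k)$ be the minimum. Following~\cite{PSZ,SZ}, $G$ has $k$ well-defined clusters if $\Upsilon_G(k)=\lambda_{k+1}/\rho(k)$ is large. We measure density by
\[
\delta\triangleq\min_{u\sim v}\frac{d_u}{w(u,v)},
\]
which is the minimum degree if $G$ is unweighted. The graph is \emph{regular} if all $d_u$ are equal.

\subsection{Our Results}

Our algorithm has an integer parameter $s$. It draws a reweighted subgraph $H_0$, and then adds a few \emph{repair edges} at rare, atypical places to obtain $H$. We write $\nu_1\le\dots\le\nu_n$ for the eigenvalues of $\mathbf D^{-1/2}\mathbf L_H\mathbf D^{-1/2}$, where $\mathbf D$ is still the degree matrix of $G$. Below, $c>0$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $n$ is large in terms of $s$.

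The first result allows degrees that differ by arbitrary factors.

\begin{theorem}\label{thm:gen}
For every sufficiently large $s$ there is $K=K(s)$ such that the following holds for every weighted graph with $\eta\triangleq(\log n)^K/\delta\le1$. The graph $H_0$ has at most $(2s+1)n$ edges, and the expected number of repair edges is at most $n(\log n)^K/\delta^2$. With probability at least $1-1/n$:
\begin{enumerate}
\item $\mathbf L_H\succeq c\,\mathbf L_G-\eta\,\mathbf D$;
\item $|\nu_j-\lambda_j|\le O(1/s)\,\lambda_j+\eta$ for every $j$ with $\lambda_j\le c$.
\end{enumerate}
\end{theorem}

On a regular graph, $H_0$ is the \emph{random $s$-out subgraph}. Every node picks $s$ neighbours independently, with probability proportional to the edge weights, and each chosen edge gets weight $d_u/(2s)$.

Locally this graph looks like the following random tree $\mathbb T_s$. Every node has an independent $\mathrm{Poisson}(s)$ number of \emph{in-children}. The root and every out-child have $s$ \emph{out-children}, and every in-child has $s-1$. Let $X_t$ be the walk from the root that crosses each incident edge at rate $1/(2s)$, and let $|X_t|$ be its depth. Define the decay rate
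\[
F_s(\lambda)\triangleq\sup\Big\{\theta:\int_0^\infty e^{\theta t}\,\E\big[(1-\lambda)^{|X_t|}\big]\,dt<\infty\Big\}.
\]

\begin{theorem}\label{thm:reg}
For every $s\ge2$ there is $K=K(s)$ such that the following holds for every $\eps\in(0,1)$ and every regular weighted graph with $\eta\triangleq(\eps^{-1}\log n)^K/\delta\le1$. The graph $H_0$ has $sn$ edges, and the expected number of repair edges is at most $n(\log n)^K/\delta^2$. With probability at least $1-1/n$:
\begin{enumerate}
\item $\mathbf L_H\succeq c\,\mathbf L_G-\eta\,\mathbf D$;
\item $|\nu_j-F_s(\lambda_j)|\le\eps\lambda_j+\eta$ for every $j$ with $\lambda_j\le c$.
\end{enumerate}
Moreover, $F_s(\lambda)=(1-1/s)\lambda+O(\lambda^{3/2})$ for $\lambda\le c$.
\end{theorem}

Neither theorem assumes a spectral gap or limits the number of small eigenvalues, and $\eps$ may tend to zero with $n$. For $s=2$, the ratio of any two eigenvalues in the range $\eta\ll\lambda\ll1$ is preserved up to a factor $1\pm O(\eps)+o(1)$, using $(2+o(1))n$ edges. If $\delta\ge\sqrt n(\log n)^K$, then with probability $1-o(1)$ there is no repair, and both theorems describe the plain sample.

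Section~\ref{sec:cl} shows that an additive error of order $1/\delta$ is necessary and that $s=1$ fails. We do not claim that $H$ is a spectral sparsifier of $G$. For clustering we obtain the following.

\begin{corollary}\label{cor}
In the setting of either theorem, let $\lambda_{k+1}\ge C(\rho(k)+\eta)$ for a large absolute constant $C$. With probability at least $1-2/n$:
\begin{enumerate}
\item The $(k+1)$st eigenvalue of the normalised Laplacian of $H$ is $\Omega(\lambda_{k+1})$.
\item Every unit vector in the span of the eigenvectors for $\nu_1,\dots,\nu_k$ is within squared distance $O((\rho(k)+\eta)/\lambda_{k+1})$ of the span of the vectors $\mathbf D^{1/2}\mathbf 1_{S_i}$.
\item In the setting of Theorem~\ref{thm:reg}, $\phi_H(S_i)\le(1+\eps)\phi_G(S_i)+\eta$ for all $i$. Hence $\Upsilon_H(k)=\Omega(\Upsilon_G(k))$ if $\rho(k)\ge\eta$.
\end{enumerate}
\end{corollary}

For comparison, \cite{SZ} uses $O(n\log n/\lambda_{k+1})$ edges, needs a lower bound on $\lambda_{k+1}$ as input, and obtains $\Upsilon_H(k)=\Omega(\Upsilon_G(k)/k)$. Their theorem has no assumption on $\delta$, whereas ours say nothing when $\delta$ is small.

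\subsection{Related Work}

Degree-based sampling goes back to Spielman and Teng~\cite{ST}. Its analyses for clustering and for additive approximation use at least $\log n$ samples per node~\cite{SZ,JKMSS}, as does the analysis of uniform sampling in~\cite{HDK}. Linear-size sparsifiers are obtained by adaptive methods, such as barrier functions~\cite{BSS} or repeated use of the local lemma~\cite{BST}.

For random $s$-out subgraphs of general graphs, earlier work concerns connectivity. Holm et al.~\cite{HKTZZ} proved that, for $s\ge C\log n$, an expected $O(n/s)$ edges of a simple graph join different components of the sample. Chen and Chen~\cite{CC} extended this to all $s\ge2$. Statement~1 of Theorem~\ref{thm:reg} is a spectral counterpart for regular graphs, at the cost of polylogarithmic factors and the repair.

Becchetti et al.~\cite{BCNPT} use repeated sampling to find a bounded-degree expander inside a regular expander of degree $\Omega(n)$; see~\cite{Irr} for dense irregular graphs. We bound only the average degree, but we need neither expansion nor linear degree. Eigenvalues can also be read from the non-backtracking matrix of a sparse random graph whose expectation has rank $n^{o(1)}$~\cite{BLM,SM}. Our results concern the Laplacian itself and allow any rank. For random regular graphs with two planted blocks, a non-rigorous computation of Kawamoto and Kabashima~\cite{KK} gives a second eigenvalue with the same first-order factor as in Theorem~\ref{thm:reg}.

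Several ingredients of the proofs are borrowed. These are sprinkling~\cite{AKS}, the restriction to connected sets~\cite{FM}, the special treatment of balls with two cycles~\cite{BLM}, and moments of annealed walks~\cite{BCS}. The speed of a walk on a random tree is computed from stationarity as in~\cite{LPP}. Adding a mass term to an energy and then proving concentration is a standard device in stochastic homogenisation~\cite{GO}.

\subsection{Organisation}

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:sp} presents the algorithm and proves Theorem~\ref{thm:gen}. Section~\ref{sec:reg} proves Theorem~\ref{thm:reg}. Section~\ref{sec:cl} proves Corollary~\ref{cor} and gives examples.

\section{Preliminaries}\label{sec:pre}

We use the inner product $\ip xy=\sum_vd_vx_vy_v$ and its norm. Let $P(u,v)=w(u,v)/d_u\le1/\delta$. The operator $\cL_G=I-P$ is self-adjoint and has eigenvalues $\lambda_j$. For a weighted graph $J$ on $V$, let $\cE_J(x)=\sum_{\{u,v\}}w_J(u,v)(x_u-x_v)^2$, so that $\cE_G(x)=\ip x{\cL_Gx}$.

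Put $\Lambda=\lceil\log^2n\rceil$. The notation $\tO(\cdot)$ hides a power of $\log n$ that depends only on $s$. The exponent $K$ is chosen much larger than all these powers. A statement holds \emph{w.h.p.} if its failure probability can be made smaller than any fixed power of $1/n$ by adjusting implied constants.

Let $\cY$ be the span of the eigenvectors of $\cL_G$ with eigenvalue at most $1/2$. Each $y\in\cY$ equals $Py'$ for some $y'$ with $\|y'\|\le2\|y\|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:flat}
y_v^2\le\sum_uP(v,u)\,y_u'^2,\qquad d_vy_v^2\le\sum_uP(v,u)P(u,v)\,\|y'\|^2\le\frac{4\|y\|^2}{\delta}.
\end{equation}
Let $T$ be the restriction of $\cL_G+\eta I$ to $\cY$, and put $\zeta=16/(\eta\delta)$. Then $16\|y\|^2/\delta\le\zeta\ip y{Ty}$ on $\cY$, and $\zeta\le16(\log n)^{-K}$.

We use three concentration inequalities for matrices with at most $n$ rows and columns. The first two are stated in simplified forms.

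\begin{lemma}[Matrix Bernstein, \cite{Tropp}]\label{lem:ch}
Let $A\succ0$ and $0<\xi\le1/\log n$. Let $X_i$ be independent, with $0\preceq X_i\preceq\xi A$ and $\sum_i\E X_i\preceq A$. Then w.h.p.\ $\pm\sum_i(X_i-\E X_i)\preceq O(\sqrt{\xi\log n})\,A$.
\end{lemma}

\begin{lemma}[\cite{BvH}]\label{lem:bvh}
Let $X$ be a sum of independent centred matrices, each of norm at most $r$. Put $\sigma_1^2=\|\E X^\top X\|$, $\sigma_2^2=\|\E XX^\top\|$ and $v^2=\sup_{\|A\|_F=1}\E(\operatorname{tr}A^\top X)^2$. If $\sigma_1,\sigma_2,v,r\le1$, then w.h.p.
\[
\|X\|\le\sigma_1+\sigma_2+O\big((v^{1/2}+r^{1/3})\log n\big).
\]
\end{lemma}

\begin{lemma}[Matrix Efron--Stein, \cite{PMT}]\label{lem:es}
Let $Y$ be a bounded symmetric matrix function of independent variables, and let $Y^{(a)}$ be obtained by resampling variable $a$. Put $W=\frac12\sum_a\E'(Y-Y^{(a)})^2$, where $\E'$ averages over the resampling. For every integer $q\ge1$,
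\[
\E\operatorname{tr}(Y-\E Y)^{2q}\le(4q)^q\,\E\operatorname{tr}W^q.
\]
\end{lemma}

\section{Sparsifiers from Constantly Many Samples}\label{sec:sp}

Consider a regular graph made of two dense clusters. Its $s$-out subgraph has about the right weight across the cut, so the indicator of a cluster keeps its energy. However, that energy now sits on a few heavy edges, and it can be lowered by adjusting the values near them. There are $n$ values to adjust and $sn$ edges, which suggests a saving of a $1/s$ fraction. The first task is to rule out that the sample has unrelated vectors of low energy.

\subsection{Algorithm Description}

Let $m_{uv}=\min\{d_u,d_v\}$ and $r_{uv}=s\,w(u,v)/m_{uv}\le s/\delta$. For $0\le t\le d_u$ put
\[
\ell_u(t)=\sum_{v:\,m_{uv}\ge t}r_{uv},\qquad\text{so that}\qquad\int_0^{d_u}\ell_u(t)\,dt=s\,d_u.
\]

\textbf{The \textsc{Sampling} step.} Node $u$ has independent \emph{slots} $i=1,\dots,\lceil\ell_u(0)\rceil$. Slot $i$ draws $\xi$ uniformly from $(i-1,i]$, and stays empty if $\xi>\ell_u(0)$. Otherwise, let $t$ be largest with $\ell_u(t)\ge\xi$. The slot picks a neighbour $v$ among those with $m_{uv}=t$, with probability proportional to $w(u,v)$. It adds the edge $\{u,v\}$ with weight $m_{uv}/(2s)$ to the multigraph $H_0$.

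Up to constants, the $r_{uv}$ are the probabilities of~\cite{SZ} without the oversampling factor. The slots prevent isolated nodes. Node $u$ picks $v$ an expected $r_{uv}$ times, so $\E\,\cE_{H_0}=\cE_G$. There are at most $n+\sum_u\ell_u(0)\le(2s+1)n$ slots. On a regular graph, $H_0$ is the $s$-out subgraph.

\medskip
\textbf{The \textsc{Marking} step.} This step selects a set $B$ of nodes. It has two versions.
\begin{itemize}
\item \emph{Regular version} (Theorem~\ref{thm:reg}). Let $g=\lceil30\log\Lambda\rceil$. A node is in $B$ if its ball of radius $g$ in $H_0$ contains two distinct cycles. Two parallel edges count as a cycle.
\item \emph{General version} (Theorem~\ref{thm:gen}). An edge $\{u,v\}$ is \emph{thin} if $\ell_u(m_{uv})\le\Lambda$ and $\ell_v(m_{uv})\le\Lambda$. A \emph{knot} is a connected subgraph of $H_0$ with $p\le\Lambda$ nodes and $2p$ edges, all thin. The set $B$ is the union of a maximal family of node-disjoint knots.
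\end{itemize}

\textbf{The \textsc{Repair} step.} Each edge $\{u,v\}$ of $G$ that meets $B$ is sampled independently with probability $\Lambda^4w(u,v)/m_{uv}$, and gets weight $m_{uv}/\Lambda^3$. These edges form a graph $R$, and $H=H_0+R$.

\medskip
Sampling takes one round once neighbours' degrees are known. The regular version of marking takes $O(\log\log n)$ rounds along $H_0$. We make no claim about the round complexity of the general version.

\subsection{Analysis of the Algorithm}

We show that $B$ is sparse everywhere, then that $H$ has a constant spectral gap on $\cY^\perp$, and then we reduce the problem to $\cY$. All lemmas here cover both versions, with $s\ge2$ in the regular one and $s$ large in the general one.

Let $V_t=\{v:d_v\ge t\}$. A node $u\in V_t$ has $\lceil\ell_u(t)\rceil$ slots that can pick a node of $V_t$, and at least $\ell_u(t)-1$ of them do. Integrating over $t$ shows that the edges picked by $u$ have total weight at most $d_u$. By the Chernoff bound, w.h.p.\ every $v$ has weighted degree at most $\Lambda d_v$ in $H_0$. In the regular version, w.h.p.\ it also meets at most $\Lambda$ edges. We assume these bounds when working with a fixed sample.

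\paragraph{Exploring a regular sample.}
To \emph{open} a node $v$, we reveal its unrevealed slots, and then test one by one whether each other unrevealed slot picked $v$. Starting nodes and endpoints of revealed edges are \emph{seen}. A \emph{collision} occurs when a newly revealed edge leads to a seen node, or when a random starting node was already seen. Random starting nodes will have distributions with atoms at most $2/\delta$.

Suppose that there are at most $M\le\delta/2$ starts and seen nodes. The unrevealed slots are independent, and each is conditioned to avoid at most $M$ nodes. So a slot of $u$ picks any $v$ that it has not been conditioned to avoid with probability $(1+O(M/\delta))P(u,v)\le2P(u,v)$. The conditional probabilities of a collision, summed over all steps, are therefore at most $6sM^2/\delta$. Hence
\begin{equation}\label{eq:col}
\Pro[\,q\text{ collisions occur while at most $M$ nodes are seen}\,]\le(6sM^2/\delta)^q.
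\end{equation}

\begin{lemma}\label{lem:B}
Every node lies in $B$ with probability $\tO(\delta^{-2})$. If $\pi$ is a fixed distribution with atoms at most $2/\delta$, then w.h.p.\ $\pi(B)=\tO(1/\delta)$. In the regular version, w.h.p.\ the simple random walk on $H_0$ started from $\pi$ visits $B$ within $\Lambda^2$ steps with probability $\tO(1/\delta)$.
\end{lemma}

\begin{proof}
\emph{Regular version.} Opening a breadth-first layer of $p$ nodes reveals at most $sp$ outgoing edges. The number of incoming edges is a sum of independent indicators with mean at most $2sp$. So w.h.p.\ the next layer has at most $7s\max\{p,\Lambda\}$ nodes. Thus w.h.p.\ all balls of radius $g+1$ have at most $M_0=\Lambda(7s)^{g+2}=\tO(1)$ nodes. Call this event $\mathcal A$. If $v\in B$, then opening its ball causes two collisions, and \eqref{eq:col} gives the first claim.

Let $h$ be the probability, given $H_0$, that the walk visits $B$. Run $\Lambda$ independent walks in turn, opening the ball of radius $g$ around every visited node. A walk that has no collision during its turn explores a fresh tree, so it avoids $B$. By \eqref{eq:col} with $M=\Lambda(\Lambda^2+1)M_0$, we get $\E[h^\Lambda\mathbf 1_{\mathcal A}]\le\tO(1/\delta)^\Lambda$. Markov's inequality bounds $h$, and $\pi(B)\le h$.

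\emph{General version.} The expected number of thin edges at a node is at most $2\Lambda$. Describe a knot with $p$ nodes through $v$ by a rooted spanning tree, which has at most $4^p$ shapes, and by $p+1$ further edges. Its edges come from distinct slots, so the expected number of knots through $v$ is at most
\[
\sum_{p\ge2}(8\Lambda)^p\,(s\Lambda^2/\delta)^{p+1}\le\delta^{-2}.
\]
Let $a=\delta/(2\Lambda)$, so that $a\pi(J)\le1$ for every possible knot $J$. Expand $e^{a\pi(B)}=\prod_J(1+(e^{a\pi(J)}-1))$, where the product is over the chosen knots. Node-disjoint knots use disjoint sets of slots. Summing over all possible knots therefore gives
\[
\E\,e^{a\pi(B)}\le\exp\Big(\sum_J\Pro[J\text{ is present}]\cdot2a\pi(J)\Big)\le\exp(2a\delta^{-2})\le2.
\]
Markov's inequality completes the proof.
\end{proof}

Let $\cL_0$, $\cR$ and $\cM=\cL_0+\cR$ be the self-adjoint operators of the forms $\cE_{H_0}$, $\cE_R$ and $\cE_H$. The eigenvalues of $\cM$ are the $\nu_j$.

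In the regular version we also use $\Gamma=\gamma(\cL_0+\gamma)^{-1}$ for $\gamma\in[1,2]$. This is the symmetric transition matrix of the walk on $H_0$ with rate $1/(2s)$ per edge, stopped at an exponential time of rate $\gamma$. Under the degree bound, this walk makes more than $\Lambda^2$ jumps with probability at most $e^{-\Lambda}$.

\begin{lemma}\label{lem:rep}
W.h.p.\ $\|\cR\|=O(\Lambda)$ and, for all $x$ and all $y\in\cY$,
\[
\Lambda\|x\mathbf 1_B\|^2\le8\,\cE_R(x)+o(1)\|x\|^2,\qquad\cE_R(y)=\tO(1/\delta)\|y\|^2.
\]
In the regular version, for fixed $\gamma\in[1,2]$, w.h.p.\ also $\cE_R(\Gamma y)=\tO(1/\delta)\|y\|^2$ for all $y\in\cY$.
\end{lemma}

\begin{proof}
Condition on $H_0$. By Lemma~\ref{lem:B} with $\pi=P(v,\cdot)$, all entries of $P\mathbf 1_B$ are at most some $\theta=\tO(1/\delta)$. In the regular version the same holds for $P\Gamma\mathbf 1_B$.

The mean $\bar\cE$ of $\cE_R$ is $\Lambda$ times the energy of the edges of $G$ that meet $B$. Apply Lemma~\ref{lem:ch} with the form $\bar\cE+\|\cdot\|^2/\Lambda$ and $\xi=2/\Lambda^2$. It gives $|\cE_R(x)-\bar\cE(x)|\le\frac12(\bar\cE(x)+\|x\|^2/\Lambda)$, and in particular $\|\cR\|=O(\Lambda)$. The first inequality now follows from
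\[
\Lambda\|x\mathbf 1_B\|^2\le2\Lambda\sum_{u\in B}\sum_vw(u,v)\big((x_u-x_v)^2+x_v^2\big)\le4\bar\cE(x)+2\Lambda\theta\|x\|^2.
\]

Next let $x=y$ or $x=\Gamma y$. Jensen's inequality and \eqref{eq:flat} give $\|x\mathbf 1_B\|^2\le\theta\|y'\|^2$. Hence
\[
\bar\cE(x)\le2\Lambda\big(\|x\mathbf 1_B\|^2+\theta\|x\|^2\big)\le10\Lambda\theta\|y\|^2.
\]
By \eqref{eq:flat}, a single repair edge contributes at most $16\|y\|^2/\delta$. Lemma~\ref{lem:ch} on $\cY$, with $A=\tO(1/\delta)I$, gives the remaining claims.
\end{proof}

The next lemma replaces a union bound over cuts. Fix $t$, and consider only edges inside $V_t$ and the slots that can produce them. In the regular version, take $V_t=V$ and call the first slot of each node, and its edge, \emph{primary}. In the general version nothing is primary. For $S\subseteq V_t$, define:
\begin{itemize}
\item $N(S)$, the number of slots of nodes in $S$;
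\item $b(S)$, the number of edges of $H_0$ between $S$ and $V_t\setminus S$;
\item $\kappa(S)$, the number of components of the graph of primary edges on $S$;
\item $\mu(S)$, the expected number of non-primary slots of $S$ that pick a node of $V_t\setminus S$.
\end{itemize}
Put $\beta=1/200$.

\begin{lemma}\label{lem:perc}
W.h.p., for all $t$ and all $S\subseteq V_t$ such that $H_0[S]$ is connected,
\[
\mu(S)\le4\beta N(S)+O\big(b(S)+\kappa(S)\big)+O(\log n).
\]
\end{lemma}

\begin{proof}
Fix $t$ and $v\in V_t$. Independently of $H_0$, \emph{activate} each primary slot with probability $1-\beta$, and each other slot with probability $\beta$. Let $U$ be the component of $v$ in the graph of active edges.

For an inactive, non-primary slot $a$ of a node in $U$, let $I_a$ indicate that it picks a node of $V_t\setminus U$. Given the activations and the outcomes of the active slots, these indicators are independent, with some means $p_a$. Put
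\[
Z=\prod_a\exp(p_a/2-I_a).
\]
Since $e^{p/2}(1-(1-e^{-1})p)\le1$, we have $\E Z\le1$. There are at most $n^2$ choices of $(V_t,v)$, so w.h.p.\ $\E[Z\mid H_0]\le n^{O(1)}$ for all of them.

Fix such an $H_0$ and a connected set $S\ni v$. Choose $\kappa(S)-1$ non-primary edges that join its primary components. At most $N(S)+b(S)$ slots belong to $S$ or have an edge meeting $S$. Consider the event that, among these, exactly the chosen edges and the primary edges inside $S$ are active. At most $b(S)+\kappa(S)$ slots must take their less likely state, so this event has probability at least
\[
\beta^{\,b(S)+\kappa(S)}\,e^{-2\beta(N(S)+b(S))}.
\]
On this event $U=S$ and $\log Z\ge(\mu(S)-\kappa(S))/2-b(S)$. Comparing with the bound on $\E[Z\mid H_0]$ and taking logarithms proves the lemma.
\end{proof}

\begin{lemma}\label{lem:cut}
There is an absolute constant $C$ such that w.h.p.\ every $S\subseteq V$ satisfies
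\[
w(S,V\setminus S)\le\tfrac1{16}\vol(S)+C\,w_{H_0}(S,V\setminus S)+C\Lambda\vol(S\cap B).
\]
\end{lemma}

\begin{proof}
Replacing $S$ by $S\setminus B$ changes each cut by at most $\Lambda\vol(S\cap B)$. So assume $S\cap B=\emptyset$.

\emph{Regular version.} By summing over components, we may assume that $H_0[S]$ is connected. Call a cycle \emph{short} if its length is at most $g/4$. Since $S$ avoids $B$, distinct short cycles in $H_0[S]$ are more than $g/2$ apart. Their neighbourhoods of radius $g/4$ are disjoint, so there are at most $\max\{1,4|S|/g\}$ of them.

Suppose $|S|\ge\Lambda$. Each primary component of $S$ either contains a cycle or has a primary edge leaving $S$. Hence $\kappa(S)\le b(S)+8|S|/g$. With $d$ the common degree, we have $N(S)=s|S|$ and $\mu(S)=(s-1)w(S,V\setminus S)/d$. Lemma~\ref{lem:perc} gives
\[
w(S,V\setminus S)\le(8\beta+o(1))\vol(S)+O\big(w_{H_0}(S,V\setminus S)\big).
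\]

Suppose $|S|<\Lambda$. We claim that $S$ spans at most $1.5|S|$ edges. If $|S|\le g$, then $S$ lies in a ball and contains at most one cycle. Otherwise, delete one edge from each short cycle. The remainder has girth above $g/4$, so by the Moore bound~\cite{AHL} it has at most $1.25|S|$ edges. This proves the claim. Hence $b(S)\ge(s-1.5)|S|$, and $w_{H_0}(S,V\setminus S)\ge\vol(S)/8$.

\emph{General version.} Fix $t$. For $U\subseteq V_t\setminus B$, write $\ell(U)=\sum_{u\in U}\ell_u(t)$. We claim that
\begin{equation}\label{eq:level}
\mu(U)\le5\beta\,\ell(U)+O\big(b(U)+|U|\big).
\end{equation}
Again we may assume that $H_0[U]$ is connected. If $\ell(U)\ge\Lambda$ or $|U|\ge\Lambda$, the claim follows from Lemma~\ref{lem:perc}, as $N(U)\le\ell(U)+|U|$ and $\kappa(U)=|U|$. Otherwise all edges inside $U$ are thin. By the maximality of the family of knots, there are fewer than $2|U|$ of them. The nodes of $U$ pick at least $\ell(U)-|U|$ edges inside $V_t$, so $\mu(U)\le\ell(U)\le b(U)+3|U|$.

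Apply \eqref{eq:level} to $U=S\cap V_t$ and integrate over $t>0$. This gives
\[
s\,w(S,V\setminus S)\le5\beta s\vol(S)+O\big(2s\,w_{H_0}(S,V\setminus S)+\vol(S)\big),
\]
which suffices when $s$ is large.
\end{proof}

\begin{lemma}\label{lem:gap}
There is an absolute constant $c_0\in(0,1)$ such that w.h.p.
\begin{align}
\cE_H(z)&\ge c_0\|z\|^2&&\text{for all }z\in\cY^\perp,\label{eq:high}\\
|\cE_H(y)-\cE_G(y)|&\le\tO(\sqrt\zeta)\,\ip y{Ty}&&\text{for all }y\in\cY.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
Put $\hat z_v=z_v|z_v|$. Apply Lemma~\ref{lem:cut} to the sets $\{\hat z>t\}$ and $\{\hat z<-t\}$, and integrate over $t>0$:
\[
\sum_{\{u,v\}}w(u,v)|\hat z_u-\hat z_v|\le\tfrac1{16}\|z\|^2+C\sum_{\{u,v\}}w_{H_0}(u,v)|\hat z_u-\hat z_v|+C\Lambda\|z\mathbf 1_B\|^2.
\]
The left side is at least $\cE_G(z)/2\ge\|z\|^2/4$. For an edge picked by $u$, use $|\hat z_u-\hat z_v|\le(z_u-z_v)^2+2|z_u||z_u-z_v|$. The edges picked by $u$ weigh at most $d_u$, so the sum on the right is at most $\cE_{H_0}(z)+2\|z\|\sqrt{\cE_{H_0}(z)}$. Lemma~\ref{lem:rep} bounds the last term, and \eqref{eq:high} follows.

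By \eqref{eq:flat}, each slot contributes at most $\zeta\ip y{Ty}$ to $\cE_{H_0}(y)$. So \eqref{eq:low} follows from Lemmas~\ref{lem:ch} and~\ref{lem:rep}.
\end{proof}

Write $\cM$ in blocks $\cM_{ij}$ with respect to $\cY\oplus\cY^\perp$. By Lemma~\ref{lem:gap}, $\cM_{11}\preceq2T$ and $\cM_{22}\succeq c_0I$. For complex $\gamma$ with $\operatorname{Re}\gamma\ge-c_0/2$, define
\[
\Sigma(\gamma)=\cM_{11}-\cM_{12}(\cM_{22}+\gamma)^{-1}\cM_{21}.
\]

\begin{lemma}\label{lem:schur}
On the event of Lemma~\ref{lem:gap}, the following hold.
\begin{enumerate}
\item $\Sigma$ is analytic, is nondecreasing for real $\gamma$, and satisfies $\|T^{-1/2}\Sigma(\gamma)T^{-1/2}\|\le6$.
\item For real $\theta\le c_0/2$, the operators $\cM-\theta$ and $\Sigma(-\theta)-\theta$ have the same number of negative eigenvalues, and the same number of zero eigenvalues.
\item If $\Sigma(0)\succeq\frac1{10}\cL_G-\eta I$ on $\cY$, then $\mathbf L_H\succeq c\,\mathbf L_G-\eta\mathbf D$ for an absolute constant $c>0$.
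\end{enumerate}
\end{lemma}

\begin{proof}
Since $\cM\succeq0$, we have $\cM_{12}\cM_{22}^{-1}\cM_{21}\preceq\cM_{11}\preceq2T$. Also $|a/(a+\gamma)|\le2$ for all $a\ge c_0$. This gives the first statement. The second is the inertia formula for Schur complements.

For the third, write $x=y+z$ with $y\in\cY$ and $z\in\cY^\perp$. Then $\cE_H(x)\ge\ip y{\Sigma(0)y}$, so $\ip y{Ty}\le10\,\cE_H(x)+11\eta\|x\|^2$. Moreover, $c_0\|z\|^2\le\cE_H(z)\le2\cE_H(x)+4\ip y{Ty}$. Hence
\[
\cE_G(x)\le\cE_G(y)+2\|z\|^2=O\big(\cE_H(x)+\eta\|x\|^2\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
By Lemma~\ref{lem:B}, in either version the expected number of repair edges is at most $\sum_u\Pro[u\in B]\,\Lambda^4\ell_u(0)/s=\tO(n/\delta^2)$.

We now bound $\cM_{21}$. In orthonormal coordinates, $\cL_0=\sum_ah_ah_a^\top$, with one independent vector per slot and $\|h_a\|^2\le1/s$. Let $\Pi$ be the projection onto $\cY$, and let $l_a=T^{-1/2}\Pi h_a$. Then
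\[
\|l_a\|^2\le\zeta,\qquad\sum_a\E\,l_al_a^\top\preceq I,\qquad\sum_a\E\,h_ah_a^\top\preceq2I.
\]
Apply Lemma~\ref{lem:bvh} to $X=(\cL_0-\cL_G)T^{-1/2}=\sum_a(h_al_a^\top-\E h_al_a^\top)$. Here $\sigma_1^2\le1/s$, $\sigma_2^2\le2\zeta$ and $r\le2\sqrt\zeta$. For $\|A\|_F=1$,
\[
\sum_a\E(h_a^\top Al_a)^2\le\zeta\sum_a\E\|A^\top h_a\|^2\le2\zeta,
\]
so $v^2\le2\zeta$. Thus w.h.p.\ $\|X\|\le s^{-1/2}+o(1)$.

By Lemma~\ref{lem:rep}, $\|\cR y\|^2\le\|\cR\|\,\cE_R(y)=o(1)\ip y{Ty}$. As $\cL_G$ preserves $\cY$, we obtain $\cM_{12}\cM_{21}\preceq(2/s)T$. Together with \eqref{eq:low}, this shows that on $\cY$, for all $\theta\le c_0/2$,
\[
\cL_G-\frac{C_1}{s}\,T\preceq\Sigma(-\theta)\preceq\cM_{11}\preceq\cL_G+\frac1s\,T,\qquad C_1=1+\frac4{c_0}.
\]

Let $s\ge2C_1$. Statement~1 follows from Lemma~\ref{lem:schur}(3). Now let $\lambda_j\le c_0/2$. The last inequality and the Courant--Fischer theorem bound $\nu_j$ from above. For $\theta=(1-C_1/s)\lambda_j-\eta$, the operator $\Sigma(-\theta)-\theta$ has at most $j-1$ negative eigenvalues. Hence $\nu_j\ge\theta$ by Lemma~\ref{lem:schur}(2).
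\end{proof}

\section{The Exact Law for Regular Graphs}\label{sec:reg}

In this section $G$ is regular and $s\ge2$. We scale the weights so that $d_u=1$; then $P$ is symmetric.

The small eigenvalues of $H$ are determined by $\Sigma(\gamma)$ at negative $\gamma$, where the resolvent of $H_0$ is unstable. We therefore compute $\Sigma(\gamma)$ for $\gamma\in[1,2]$, where it is governed by a short random walk. The spectral gap \eqref{eq:high} then lets us continue the answer analytically to negative $\gamma$.

\subsection{The Limiting Tree}

For $\lambda\in[0,2]$ and $\gamma>0$, define
\[
\psi(\lambda,\gamma)=\int_0^\infty e^{-\gamma t}\,\E(1-\lambda)^{|X_t|}\,dt.
\]
If $\tau$ is an independent exponential time of rate $\gamma$, then $\gamma\psi(\lambda,\gamma)=\E(1-\lambda)^{|X_\tau|}$. For $\lambda\le1/2$, put $\sigma(\lambda,\gamma)=1/\psi(\lambda,\gamma)-\gamma$.

\begin{lemma}\label{lem:couple}
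The walk $X_t$ does not explode, and $\deg(X_t)$ has law $s+\mathrm{Poisson}(s)$ for every $t$. For $\gamma\in[1,2]$, we have $\|\E\Gamma-\gamma\psi(\cL_G,\gamma)\|=\tO(1/\delta)$.
\end{lemma}

\begin{proof}
Label the root of $\mathbb T_s$ by $u$. Give each child of a node labelled $v$ an independent label drawn from $P(v,\cdot)$. Run the walk on $H_0$ from $u$, opening each node when it is first visited.

Suppose that $M$ nodes have been seen with no collision, and that $v$ is opened. Its $s$ or $s-1$ unrevealed slots each have law within $O(M/\delta)$ of $P(v,\cdot)$. Each slot of each unseen node $v'$ picks $v$ independently, with probability $(1+O(M/\delta))P(v,v')$. By Poisson approximation, the new neighbours of $v$ can be coupled with the labelled children in the tree, with no collision, except with probability $O(s^2M/\delta)$.

W.h.p.\ every node meets at most $\Lambda$ edges. So the two walks agree for their first $\Lambda^2$ jumps, except with probability $\tO(1/\delta)$. Taking $G$ complete, $u$ uniform and $n\to\infty$ gives the first two claims, since the uniform distribution is stationary for the walk on $H_0$.

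The labels are independent of the walk on the unlabelled tree. Hence the label of $X_\tau$ has law $\E P^{|X_\tau|}(u,\cdot)$. The symmetric matrix $\E\Gamma-\E P^{|X_\tau|}$ thus has absolute row sums $\tO(1/\delta)$, which bounds its norm.
\end{proof}

\begin{lemma}\label{lem:tree}
For $\lambda\in(0,1/2]$ we have $\psi(\lambda,0)\le8/\lambda$. As $\lambda\to0$,
\[
\sigma(\lambda,\sqrt\lambda)=(1-1/s)\lambda+O(\lambda^{3/2}).
\]
\end{lemma}

\begin{proof}
Give every edge resistance $2s$. Each node has at least $s-1$ out-children, and each of these is the root of a full $s$-ary tree. So the resistance from a node to infinity within its own subtree is at most $2s^2/(s-1)^2\le8$.

Given the tree, the expected time spent at a node is its voltage under the unit current from the root. This is at most $8$ times the current through the node. The currents through the nodes at any one depth sum to one. So the expected time at each depth is at most $8$, which gives $\psi(\lambda,0)\le8/\lambda$.

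At a node $x$, the depth has drift $(\deg(x)-2+2\cdot\mathbf 1[x\text{ is the root}])/(2s)$. Since $\E\deg(X_t)=2s$, we get
\[
\E|X_t|=(1-1/s)\,t+O(1).
\]
The number of jumps by time $t$ has compensator $\int_0^t\deg(X_r)/(2s)\,dr$. By Lemma~\ref{lem:couple}, it has mean $t$ and second moment $O(t+t^2)$. Hence, for $\gamma\le1$,
\[
1-\gamma\psi(\lambda,\gamma)=\lambda\,\E|X_\tau|+O\big(\lambda^2\,\E|X_\tau|^2\big)=(1-1/s)\frac\lambda\gamma+O\Big(\lambda+\frac{\lambda^2}{\gamma^2}\Big).
\]
Now put $\gamma=\sqrt\lambda$ in $\sigma=\gamma(1-\gamma\psi)/(\gamma\psi)$.
\end{proof}

\subsection{Analysis of the Eigenvalues}

\begin{lemma}\label{lem:conc}
For fixed $\gamma\in[1,2]$, w.h.p.\ $\pm\big(\Sigma(\gamma)-\sigma(\cL_G,\gamma)\big)\preceq\tO(\sqrt\zeta)\,T$ on $\cY$.
\end{lemma}

\begin{proof}
Let $Q=(\cL_0+\gamma)^{-1}$, and consider the quadratic form on $\cY$ given by
\[
\Phi(y)=\min_x\big\{\cE_{H_0}(x)+\gamma\|x-y\|^2\big\}=\gamma\|y\|^2-\gamma^2\ip y{Qy}.
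\]
The minimiser is $x=\Gamma y$, and $\|x\|_\infty\le\|y\|_\infty$ because $\Gamma$ is stochastic.

Let slot $a$ produce the edge $\{u,v\}$, and put $h=(\mathbf 1_u-\mathbf 1_v)/\sqrt{2s}$. Note that $\|Q\|\le1$ and $\|h\|^2\le1/2$. By the Sherman--Morrison formula, deleting this edge lowers $\Phi(y)$ by $\Delta_a(y)$ and changes the minimiser to $x^a$, where
\[
\Delta_a(y)=\frac{\ip hx^2}{1-\ip h{Qh}}\le2\ip hx^2,\qquad x^a=x+\frac{\ip hx}{1-\ip h{Qh}}\,Qh.
\]
Thus $\sum_a\Delta_a\le2\Phi$. By \eqref{eq:flat}, $\Delta_a(y)\le\zeta\ip y{Ty}$ for every sample.

Inserting a resampled edge $h'$ then raises the minimum by $\Delta'_a(y)$, which obeys the same bound $\zeta\ip y{Ty}$. Testing with $x^a$ gives
\[
\Delta_a'(y)\le\ip{h'}{x^a}^2\le2\ip{h'}x^2+2\ip hx^2.
\]
Also $\cE_G(x)\le2\cE_G(y)+4\|x-y\|^2\le2\cE_G(y)+4\Phi(y)$. Therefore
\[
\sum_a\E'\Delta_a'(y)\le2\cE_G(x)+2\cE_{H_0}(x)\le4\cE_G(y)+10\Phi(y).
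\]

Express all these forms as matrices in a $T$-orthonormal basis of $\cY$. The matrix $W$ of Lemma~\ref{lem:es} satisfies
\[
W=\tfrac12\sum_a\E'(\Delta_a-\Delta_a')^2\preceq\zeta\sum_a(\Delta_a+\E'\Delta_a')\preceq\zeta(4I+12\Phi).
\]
Since $\Phi(y)\le\cE_{H_0}(y)$, we have $\E\Phi\preceq I$. Let $q=\lceil\log n\rceil$ and $\omega=(\E\|\Phi-\E\Phi\|^{2q})^{1/2q}$. Lemma~\ref{lem:es} gives $\omega^2=O(q\zeta(1+\omega))$, so $\omega=O(\sqrt{q\zeta})$. By Markov's inequality, w.h.p.\ $\|\Phi-\E\Phi\|=\tO(\sqrt\zeta)$.

Replacing $H_0$ by $H$ raises the minimum by at most $\cE_R(\Gamma y)$, which Lemma~\ref{lem:rep} bounds. The compression of $(\cM+\gamma)^{-1}$ to $\cY$ is $(\Sigma(\gamma)+\gamma)^{-1}$. Computing $\E\Phi$ by Lemma~\ref{lem:couple}, we conclude that
\[
\pm\Big((\Sigma(\gamma)+\gamma)^{-1}-\psi(\cL_G,\gamma)\Big)\preceq\tO(\sqrt\zeta)\,T.
\]
For $\lambda\le1/2$, Jensen's inequality and $\E|X_\tau|\le1$ give $\psi(\lambda,\gamma)\ge1/4$. The operators $\psi(\cL_G,\gamma)$ and $T$ commute, and $T\preceq2I$. Inverting the two bounds proves the lemma.
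\end{proof}

Let $\mathbb H=\{\gamma\in\mathbb C:\operatorname{Re}\gamma>-c_0/2\}$. The facts we still need about the tree are obtained from finite graphs.

\begin{lemma}\label{lem:an}
For $\lambda\in[0,1/2]$, the function $\sigma(\lambda,\cdot)$ extends analytically to $\mathbb H$. The extension is nondecreasing on the reals and satisfies $|\sigma(\lambda,\gamma)|\le6\lambda$.
\end{lemma}

\begin{proof}
Take two blocks of $n/2$ nodes. Let each node spread weight $1-\lambda/2$ evenly over the rest of its block, and weight $\lambda/2$ evenly over the other block. This graph has $\delta=\Omega(n)$, and it has a unit eigenvector $f$ with eigenvalue $\lambda$.

Set $\eta=n^{-1/2}$. For each large even $n$, choose an outcome satisfying Lemma~\ref{lem:gap}, and satisfying Lemma~\ref{lem:conc} at all points $1+i/n$ with $0\le i\le n$. By Lemma~\ref{lem:schur}, the functions $\ip f{\Sigma(\gamma)f}$ are analytic on $\mathbb H$, nondecreasing on the reals, and bounded by $6(\lambda+\eta)$. They are equicontinuous on $[1,2]$, so they converge there to $\sigma(\lambda,\gamma)$. By Vitali's theorem they converge on all of $\mathbb H$, and the limit is the required extension.
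\end{proof}

The function $F_s$ is nonnegative and nondecreasing on $[0,1/2]$. Put $\bar F=\min\{F_s,c_0/4\}$.

\begin{lemma}\label{lem:F}
There is an absolute constant $c_1>0$ such that the following hold for $\lambda\in[0,1/2]$ and $\theta\in[0,c_0/4]$.
\begin{enumerate}
\item If $\theta\le\bar F(\lambda)$, then $\sigma(\lambda,-\theta)\ge\bar F(\lambda)$.
\item If $F_s(\lambda)<c_0/4$ and $\theta\ge F_s(\lambda)$, then $\sigma(\lambda,-\theta)\le F_s(\lambda)$.
\item $\bar F(\lambda)\ge c_1\lambda$.
\item If $\lambda\le c_0/48$, then $F_s(\lambda)\le6\lambda$ and $F_s(\lambda)=(1-1/s)\lambda+O(\lambda^{3/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $\lambda=0$ is immediate. Write $F=F_s(\lambda)$. By analyticity, $\psi\cdot(\gamma+\sigma)=1$ throughout $\mathbb H\cap\{\operatorname{Re}\gamma>-F\}$. So $\gamma+\sigma(\lambda,\gamma)>0$ for real $\gamma>-\bar F$. Hence $\sigma(\lambda,-\bar F)\ge\bar F$, and monotonicity gives~(1). In particular $\bar F\le6\lambda$.

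Suppose $F<c_0/4$. By Landau's theorem, the Laplace transform of a nonnegative function is singular at its abscissa of convergence, which here is $-F$. Therefore $\sigma(\lambda,-F)=F$, which gives~(2).

By Cauchy's estimate, $\sigma(\lambda,\cdot)$ is $O(\lambda)$-Lipschitz on $[-c_0/4,\infty)$. Lemma~\ref{lem:tree} gives $\sigma(\lambda,0)\ge\lambda/8$. So if $F<c_0/4$, then $F\ge\lambda/8-O(\lambda F)$. This proves~(3), the case $F\ge c_0/4$ being trivial.

If $\lambda\le c_0/48$, then $F=\bar F\le6\lambda$. Thus $F=\sigma(\lambda,-F)=\sigma(\lambda,\sqrt\lambda)+O(\lambda^{3/2})$, and Lemma~\ref{lem:tree} gives~(4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
The repair edges were counted in the proof of Theorem~\ref{thm:gen}, and the expansion of $F_s$ is Lemma~\ref{lem:F}(4).

Assume the event of Lemma~\ref{lem:gap}, and that of Lemma~\ref{lem:conc} at all points $1+i/n$. For $y\in\cY$ with $\ip y{Ty}=1$, consider
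\[
f_y(\gamma)=\ip y{(\Sigma(\gamma)-\sigma(\cL_G,\gamma))y}.
\]
By Lemmas~\ref{lem:schur} and~\ref{lem:an}, $f_y$ is analytic on $\mathbb H$ and bounded by $12$. By Cauchy's estimate, $|f_y|\le\tO(\sqrt\zeta)+O(1/n)=\tO(\sqrt\zeta)$ on all of $[1,2]$.

Let $\alpha>0$ be the minimum, over the points of $[-c_0/4,0]$, of the harmonic measure of $[1,2]$ in $\mathbb H\setminus[1,2]$. The two-constants theorem gives $|f_y|\le\tO(\zeta^{\alpha/2})$ on $[-c_0/4,0]$. Since $\zeta=16(\eps/\log n)^K$, this is at most $\eps_1\triangleq\eps/\log n$ when $K$ is large. Thus
\begin{equation}\label{eq:main}
\pm\big(\Sigma(-\theta)-\sigma(\cL_G,-\theta)\big)\preceq\eps_1T\qquad\text{for all }\theta\in[0,c_0/4].
\end{equation}
As $\sigma(\lambda,0)\ge\lambda/8$, Statement~1 follows from Lemma~\ref{lem:schur}(3).

Now let $\lambda_j\le c_0/48$. By \eqref{eq:main}, $\Sigma(-\theta)-\theta$ lies between the two diagonal matrices with entries
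\[
\sigma(\lambda_i,-\theta)-\theta\pm\eps_1(\lambda_i+\eta),\qquad\lambda_i\le1/2.
\]

First take $\theta=F_s(\lambda_j)+\eps_1(\lambda_j+\eta)$, which is at most $c_0/4$. By Lemma~\ref{lem:F}(2), the upper entries with $i\le j$ are nonpositive. Hence $\nu_j\le\theta$ by Lemma~\ref{lem:schur}(2).

Next take $\theta=(1-\eps_1/c_1)F_s(\lambda_j)-\eps_1\eta$, which we may assume is nonnegative. By Lemma~\ref{lem:F}(1) and~(3), each lower entry with $i\ge j$ is at least
\[
(1-\eps_1/c_1)\bar F(\lambda_i)-\eps_1\eta-\theta\ge0.
\]
Hence $\nu_j\ge\theta$. Since $F_s(\lambda_j)\le6\lambda_j$, the two bounds give Statement~2.
\end{proof}

\section{Clusters and Examples}\label{sec:cl}

\subsection{Preservation of Clusters}

\begin{proof}[Proof of Corollary~\ref{cor}]
For an edge $\{u,v\}$ of $H$, use $x_u^2+x_v^2\le3x_u^2+2(x_u-x_v)^2$. Here $u$ is the node that picked the edge or, for a repair edge, an endpoint in $B$. The repair edges at $u$ weigh at most $\|\cR\|d_u$. So Lemma~\ref{lem:rep} gives
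\[
\sum_vd_H(v)\,x_v^2=O\big(\|x\|^2+\cE_H(x)\big).
\]
By Courant--Fischer, the $(k+1)$st eigenvalue of the normalised Laplacian of $H$ is $\Omega(\min\{1,\nu_{k+1}\})$. This is $\Omega(\lambda_{k+1})$ by Statement~1 of the theorems.

Every $x$ in the span of the $\mathbf 1_{S_i}$ has $\cE_G(x)\le2\rho(k)\|x\|^2$. Hence $\lambda_k\le2\rho(k)$, and Statement~2 of the theorems gives $\nu_k=O(\rho(k)+\eta)$. By Statement~1, every $x$ in the bottom $k$-dimensional eigenspace of $\cM$ has $\cE_G(x)=O(\rho(k)+\eta)\|x\|^2$. Both subspaces have dimension $k$. The largest principal angle of each with the bottom $k$-dimensional eigenspace of $\cL_G$ therefore has squared sine $O((\rho(k)+\eta)/\lambda_{k+1})$. This proves the second claim.

Finally, let $G$ be regular with $d_u=1$. As $\phi_G(S_i)\le1/2$, we have $|S_i|\ge\delta/2$. By Chernoff bounds, w.h.p.\ for all $i$,
\[
w_{H_0}(S_i,V\setminus S_i)\le(1+\eps/3)\,w(S_i,V\setminus S_i)+O(\eps^{-1}\log n),\qquad\vol_{H_0}(S_i)\ge(1-\eps/3)|S_i|.
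\]
Apply Lemma~\ref{lem:B} to the uniform distribution on $S_i$ and to the rows of $P$. It shows that, given $H_0$, the repair edges meeting $S_i$ have expected weight $\tO(|S_i|/\delta)$. By the Chernoff bound, w.h.p.\ their actual weight obeys the same estimate. The third claim follows.
\end{proof}

\subsection{Necessity of the Conditions}

\emph{The additive error.} Join two cliques of $n/2$ nodes by a perfect matching. Then $\delta=n/2$ and $\lambda_2=2/\delta$. With probability tending to $e^{-2s}$, no matching edge is sampled, and with probability $1-o(1)$ there is no repair. When both happen, $\nu_2=0$. So $\eta$ must be $\Omega(1/\delta)$, and our bound is optimal up to polylogarithmic factors.

\medskip
\emph{Two samples.} For the complete graph, $\lambda_2>1$. Its $1$-out subgraph is the graph of a random mapping without fixed points, which is disconnected with probability $1-o(1)$. So Statement~1 of Theorem~\ref{thm:reg} fails for $s=1$.

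\medskip
\emph{The repair.} Take a disjoint union of cliques of degree $\delta$. A fixed pair of nodes in one clique forms a component of $H_0$ with probability $\Omega_s(\delta^{-2s})$, independently for different cliques. If $\delta^{2s+1}=o(n)$, such a pair exists with probability $1-o(1)$. When $\eta=o(1)$, its indicator violates Statement~1 for $H_0$. So for fixed $s$, some repair is necessary at these degrees.

\end{document}
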